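# Separability with a bounded number of joins is quasi-polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to regularize a linear classifier over a relational database is to admit only conjunctive features with at most $m$ atoms. Barceló, Baumgartner, Dalmau and Kimelfeld asked whether separability by such features is in polynomial time or NP-hard when $m$ is fixed and the schema is not. We show that, under the Exponential Time Hypothesis, it is neither. There can be exponentially many features, yet a basis of their linear span can be computed in time $N^{O(\log^2 N)}$, while separability cannot be decided in time $N^{o(\log N)}$. The algorithm rests on a combinatorial theorem: a nonzero linear combination of monotone DNF formulas is nonzero on a union of polylogarithmically many terms. We then add selections and SQL aggregates and obtain a trichotomy. Separability is in polynomial time for COUNT and SUM, becomes quasi-polynomial with any of EXISTS, MIN, MAX and COUNT DISTINCT, and is NP-complete as soon as AVG is allowed.

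*Keywords:* Feature generation, Separability, Conjunctive queries, Aggregates, Quasi-polynomial time

## 1. Introduction

*Context* Systems that generate features from relational data typically join a few tables, select some of the resulting rows, and test for existence or compute an aggregate [10]. The values obtained are passed to a classifier. Kimelfeld and Ré [9] formalized the basic question behind this practice as *separability*: given a database with labeled entities, does a class of queries contain features on which some linear classifier reproduces the labels? For the class of all conjunctive queries (CQs), they proved the problem coNP-complete.

Barceló, Baumgartner, Dalmau and Kimelfeld [1] studied regularized versions of the problem. The one closest to practice uses the class $\mathbf{CQ}[m]$ of CQs with at most $m$ atoms, for a fixed $m$. They solved it by listing all features, which takes time exponential in the arity of the schema, and asked whether it is in polynomial time or NP-hard. They also presented their study as a step towards features with aggregates.

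*The problem* Separability for $\mathbf{CQ}[m]$ is a linear program with one constraint per entity and exponentially many variables. The usual ways of avoiding such a program do not apply.

- For all CQs, and for CQs of bounded generalized hypertree width, it suffices to compare entities two at a time [9,1]. This uses closure under conjunction, which $\mathbf{CQ}[m]$ lacks.
- Generating the best feature at each step is hard. Deciding whether one single-atom query fits given examples is already NP-complete [1].
- When each entity is a single row, a kernel handles all conjunctions at once [8]. When an entity joins with many rows, the corresponding kernel counts the models of a monotone DNF formula, which is #P-hard [17].

*Our results on separability* Let $N$ be the size of the input, $n$ the number of entities, and $a$ the maximum arity. We show that in time

$$N^{O(\log n\,\cdot\,\log a)}$$

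one can generate at most $n$ features of $\mathbf{CQ}[m]$ whose linear span, on the given database, contains *every* feature of $\mathbf{CQ}[m]$. These features do not depend on the labels. Whatever a linear model over the whole class can do on the data, a linear model over them can do as well. Separability, feature generation and classification are therefore solvable in quasi-polynomial time.

We also show that, under the Exponential Time Hypothesis (ETH), separability cannot be decided in time $N^{o(\log N)}$, for any $m\geq1$. Under ETH, then, both alternatives in the question of [1] fail. In this respect the problem resembles computing the VC dimension [13]. The two exponents do not quite match: they differ by a factor $O(\log\log N)$ for polylogarithmic arity, where the lower bound already holds, and by $O(\log N)$ in general.

*Our approach* Once the joined relations are chosen, a feature is a set of conditions on the joined rows. Each entity defines a monotone DNF formula that says which sets of conditions it meets, and we need to find the linear dependencies among these formulas. For arbitrary DNF formulas, testing a dependency is coNP-hard. For $r$ monotone formulas in $p$ variables, we prove that a dependency that fails somewhere fails on a union of $O(\log r\log p)$ terms. In database terms, it is enough to consider least general generalizations, in the sense of Plotkin [14], of that many rows.

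The proof bounds a weighted sum of the coefficients of a monotone formula, viewed as a polynomial. It uses the clause-by-clause branching familiar from switching lemmas [5], followed by the greedy covering argument [12]. Related work includes the quasi-polynomial test for duality of monotone formulas [3], short inclusion–exclusion formulas [4], and the link between sparsity of polynomials and hitting sets [11]. None of these addresses dependencies among many formulas.

*Further results* The method extends to features with at most $m$ joined relations, arbitrarily many selections, and an aggregate. We classify separability for every set of the standard SQL aggregates, as shown in Table 1. Recent work on counting and aggregation in relational learning concerns different questions, namely fitting a single query under bag semantics [18] and the expressive power of neural architectures [15].

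**Table 1.** Separability for fixed $m\geq1$, with the schema in the input. The time lower bounds assume ETH.

| Features | Complexity |
|---|---|
| $\mathbf{CQ}[m]$ | time $N^{O(\log n\log a)}$, but not $N^{o(\log N)}$ |
| Only COUNT or SUM | PTIME |
| Some of EXISTS, MIN, MAX, COUNT DISTINCT, and no AVG | time $N^{O(\log^2N)}$, but not $N^{o(\log N)}$ |
| AVG allowed | NP-complete |

*Organization of the paper* Sections 2 and 3 fix notation and state the problem. Section 4 proves the combinatorial theorem. Section 5 treats $\mathbf{CQ}[m]$, and Section 6 treats aggregates. Section 7 closes with open questions.

## 2. Preliminaries

*Databases and queries* A *database* $D$ is a finite set of facts over a relational schema, and $\mathsf{dom}(D)$ is the set of its elements. The schema has a distinguished unary symbol $\eta$. The elements $e$ with $\eta(e)\in D$ are the *entities*, and they form the set $\eta(D)$.

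A *feature query* $q(x)$ is a CQ without constants that has one free variable $x$ and contains the atom $\eta(x)$. We omit existential quantifiers when writing queries. A *homomorphism* from $q$ to $D$ maps the variables of $q$ to $\mathsf{dom}(D)$ so that every atom becomes a fact. We write $\mathrm{Hom}(q,e)$ for the set of homomorphisms that send $x$ to $e$. The class $\mathbf{CQ}[m]$ consists of the feature queries with at most $m$ atoms besides $\eta(x)$.

*Features and classifiers* A feature $\varphi$ determines a vector $\varphi^D\in\mathbb{Q}^{\eta(D)}$. For a feature query, $q^D(e)$ is $1$ if $\mathrm{Hom}(q,e)\neq\emptyset$, and $0$ otherwise. A *statistic* is a sequence $\Pi=(\varphi_1,\dots,\varphi_\ell)$ of features. A *score* over $\Pi$ is a function

$$\theta(e)=\sum_{i=1}^{\ell}w_i\,\varphi_i^D(e)-w_0,\qquad w_0,\dots,w_\ell\in\mathbb{R}.$$

It classifies $e$ as positive if $\theta(e)\geq0$, and as negative otherwise. Using feature values $\pm1$, as in [1], gives the same scores.

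*Complexity* The schema is always part of the input, and $m$ is fixed. We use $N$, $n$ and $a$ as in the introduction, assume $n,a\geq2$, and write $[k]=\{1,\dots,k\}$. ETH [6] implies that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

## 3. The separability problem

A *training database* is a pair $(D,\lambda)$ with $\lambda:\eta(D)\to\{1,-1\}$. A statistic *separates* it if some score over the statistic classifies all entities according to $\lambda$. For a class $\mathcal{L}$ of features, we study the following problem.

> **Problem:** $\mathcal{L}$-Sep
> **Input:** A training database $(D,\lambda)$
> **Question:** Does some statistic with features from $\mathcal{L}$ separate $(D,\lambda)$?

For the class of all CQs, the answer is positive exactly when every two entities with different labels are distinguished by some query [9]. This fails for $\mathbf{CQ}[m]$.

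**Example 3.1.** Take entities $e_0,e_1,e_2,e_3$ and the facts $A(e_1)$, $B(e_2)$, $A(e_3)$, $B(e_3)$. Label $e_1,e_2$ as positive and $e_0,e_3$ as negative. Queries in $\mathbf{CQ}[1]$ distinguish every two entities. However, all of them satisfy $q^D(e_1)+q^D(e_2)=q^D(e_0)+q^D(e_3)$. Every score satisfies the same equation, so no score agrees with the labels. □

The obstacles to separability are thus linear dependencies that may involve many entities. We deal with all of them at once through the following notion.

**Definition 3.1** *(Spanning statistic).* A statistic with features from $\mathcal{L}$ is *$\mathcal{L}$-spanning* for $D$ if the vectors of its features form a basis of the span of $\{\varphi^D\mid\varphi\in\mathcal{L}\}$.

A spanning statistic $\Pi$ has at most $n$ features, and every score over $\mathcal{L}$ is a score over $\Pi$. Given $\Pi$, linear programming [7] decides $\mathcal{L}$-Sep and finds a separating classifier if one exists. For the classes in this paper, that classifier can then be applied to any other database in polynomial time. More generally, any objective that depends only on the scores, such as squared, hinge or logistic loss, has the same infimum over $\Pi$ as over all of $\mathcal{L}$.

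## 4. Linear dependencies among monotone formulas

Let $P$ be a set with $p\geq1$ elements. For a family $\mathcal{Y}$ of subsets of $P$ and a set $X\subseteq P$, define

$$g_{\mathcal{Y}}(X):=\begin{cases}1&\text{if }X\subseteq Y\text{ for some }Y\in\mathcal{Y},\\0&\text{otherwise.}\end{cases}$$

This is a monotone DNF formula in the variables "$v\notin X$", with one term $P\setminus Y$ for each $Y\in\mathcal{Y}$. Put

$$t(r,p):=1+\lfloor\log_2(r+1)\cdot\ln p\rfloor .$$

**Theorem 4.1.** *Let $F=\sum_{i=1}^{r}c_i\,g_{\mathcal{Y}_i}$ with real coefficients, and let $X$ be inclusion-maximal among the sets with $F(X)\neq0$. Then $X$ is an intersection of $t(r,p)$ members, not necessarily distinct, of $\mathcal{Y}_1\cup\dots\cup\mathcal{Y}_r$.*

The bound depends neither on the coefficients nor on the sizes of the families. The idea is as follows. On the supersets of $X$, the function $F$ is nonzero at one point only, so its polynomial contains all possible monomials. A formula with short clauses can supply only a small share of them, when monomials are weighted suitably. Hence some clause is long, and we can cover $P\setminus X$ greedily.

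We need two lemmas. A function $f$ on the subsets $Z$ of a finite set $V$ has a unique representation as a multilinear polynomial $\sum_{S\subseteq V}\hat f(S)\prod_{v\in S}z_v$, where $z_v\in\{0,1\}$ indicates whether $v\in Z$. For $\rho>0$, let

$$\|f\|_\rho:=\sum_{S\subseteq V}|\hat f(S)|\,\rho^{|S|}.$$

This norm is subadditive, and it is multiplicative on polynomials that share no variable. For a family $\mathcal{C}$ of subsets of $V$, let $f_{\mathcal{C}}(Z)$ be $1$ if $Z$ meets every member of $\mathcal{C}$, and $0$ otherwise.

**Lemma 4.2.** *Suppose that all members of $\mathcal{C}$ have at most $d$ elements, where $d\geq1$, and let $\rho=2^{1/d}-1$. Then $f_{\mathcal{C}}$ has integer coefficients and $\|f_{\mathcal{C}}\|_\rho\leq1$.*

**Proof.** We use induction on $|V|$. If $\mathcal{C}=\emptyset$ then $f_{\mathcal{C}}=1$, and if $\emptyset\in\mathcal{C}$ then $f_{\mathcal{C}}=0$. This covers the case $V=\emptyset$.

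Otherwise, pick $\{v_1,\dots,v_l\}\in\mathcal{C}$, where $1\leq l\leq d$. If $f_{\mathcal{C}}(Z)=1$, then $Z$ contains some $v_j$. Splitting according to the least such $j$ gives

$$f_{\mathcal{C}}=\sum_{j=1}^{l}z_{v_j}\cdot\prod_{i<j}(1-z_{v_i})\cdot f_{\mathcal{C}_j},$$

where $\mathcal{C}_j=\{C\setminus\{v_1,\dots,v_{j-1}\}\mid C\in\mathcal{C},\ v_j\notin C\}$. This is a family of subsets of $V\setminus\{v_1,\dots,v_j\}$, so the induction hypothesis applies to it. Hence the coefficients of $f_{\mathcal{C}}$ are integers, and

$$\|f_{\mathcal{C}}\|_\rho\leq\sum_{j=1}^{l}\rho\,(1+\rho)^{j-1}=(1+\rho)^l-1\leq1.\qquad\square$$

**Lemma 4.3.** *Let $\mathcal{C}_1,\dots,\mathcal{C}_r$ be families of subsets of a nonempty set $W$. Suppose that $\prod_{v\in W}(1-z_v)$ is a linear combination of $1,f_{\mathcal{C}_1},\dots,f_{\mathcal{C}_r}$. Then some member of some $\mathcal{C}_i$ has at least $|W|/\log_2(r+1)$ elements.*

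**Proof.** The product is not constant, so some family has a nonempty member. Let $d\geq1$ be the largest size of a member, and let $\rho=2^{1/d}-1$.

Every nonempty $S\subseteq W$ has a nonzero coefficient in the product, and therefore in some $f_{\mathcal{C}_i}$. The latter coefficient is an integer, so its absolute value is at least $1$. By Lemma 4.2,

$$2^{|W|/d}-1=\sum_{\emptyset\neq S\subseteq W}\rho^{|S|}\leq\sum_{i=1}^{r}\|f_{\mathcal{C}_i}\|_\rho\leq r.\qquad\square$$

**Proof of Theorem 4.1.** Let $V=P\setminus X$, and define

$$\mathcal{C}_i:=\{P\setminus Y\mid Y\in\mathcal{Y}_i,\ X\subseteq Y\},\qquad \mathcal{C}:=\mathcal{C}_1\cup\dots\cup\mathcal{C}_r.$$

The members of $\mathcal{C}$ are subsets of $V$, and $\mathcal{C}\neq\emptyset$ because $F(X)\neq0$. It suffices to cover $V$ by $t=t(r,p)$ members of $\mathcal{C}$, since their complements then intersect in $X$.

For $Z\subseteq V$ we have $g_{\mathcal{Y}_i}(X\cup Z)=1-f_{\mathcal{C}_i}(Z)$. By the maximality of $X$, we also have $F(X\cup Z)=0$ whenever $Z\neq\emptyset$. Thus

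$$F(X)\cdot\prod_{v\in V}(1-z_v)=\sum_{i=1}^{r}c_i\,(1-f_{\mathcal{C}_i}).$$

Let $W\subseteq V$ be nonempty, and set $z_v=0$ for all $v\notin W$. This replaces each $\mathcal{C}_i$ by $\{C\cap W\mid C\in\mathcal{C}_i\}$. By Lemma 4.3, some $C\in\mathcal{C}$ satisfies $|C\cap W|\geq|W|/\kappa$, where $\kappa=\log_2(r+1)\geq1$.

We apply this repeatedly, with $W$ the part of $V$ not yet covered. Once nothing is left, we pick arbitrary members of $\mathcal{C}$. After $t$ steps, the number of uncovered elements is at most $p\,(1-1/\kappa)^t\leq p\exp(-t/\kappa)$. This is less than $1$, as $t>\kappa\ln p$. □

Lemma 4.3 is sharp. Split $W$ into $k$ blocks $B_1,\dots,B_k$ of equal size and expand $\prod_{j}(1-f_{\{B_j\}})$. This gives a representation with $r=2^k-1$ in which every member has exactly $|W|/k$ elements.

We use the theorem in the following form.

**Corollary 4.4.** *Let $\Phi(X)=\sum_{i=1}^{r}g_{\mathcal{Y}_i}(X)\,\bar b_i$, where $\bar b_i\in\mathbb{R}^n$. The span of $\{\Phi(X)\mid X\subseteq P\}$ is generated by the vectors $\Phi(X)$ for which $X$ is an intersection of $t(r,p)$ members of $\mathcal{Y}_1\cup\dots\cup\mathcal{Y}_r$.*

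**Proof.** Otherwise, some vector $\bar c$ is orthogonal to $\Phi(X)$ for all such intersections $X$, but not for all $X\subseteq P$. The function $F(X)=\langle\bar c,\Phi(X)\rangle$ is a nonzero linear combination of the $g_{\mathcal{Y}_i}$. A maximal set on which it is nonzero contradicts Theorem 4.1. □

## 5. Bounded number of feature atoms

We now answer the question of Barceló et al.

**Theorem 5.1.** *The following hold for every fixed $m\geq1$.*

1. *A $\mathbf{CQ}[m]$-spanning statistic can be computed in time $N^{O(\log n\log a)}$. Within the same bound, one can solve $\mathbf{CQ}[m]$-Sep and construct a separating classifier when one exists.*
2. *Under ETH, $\mathbf{CQ}[m]$-Sep cannot be solved in time $N^{o(\log N)}$, even for arity $O(\log^2N)$. It is not in* PTIME *unless* FPT = W[1].

A quasi-polynomial algorithm for an NP-hard problem would refute ETH. Hence:

**Corollary 5.2.** *Under ETH, $\mathbf{CQ}[m]$-Sep is neither in* PTIME *nor* NP*-hard, for every fixed $m\geq1$.*

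### 5.1. Feature generation

A *shape* is a query $s(x)\in\mathbf{CQ}[m]$ in which no variable occurs twice. A *match* of $s$ is a homomorphism from $s$ to $D$, that is, a choice of one fact for each atom. Up to renaming there are at most $(N+1)^m$ shapes, and each has at most $N^{m+1}$ matches.

The set $P_s$ of *conditions* of $s$ consists of all equalities $y=y'$ between variables of $s$, including the trivial ones. Thus $1\leq|P_s|\leq(ma+1)^2$. For a match $h$, let $Y_h\subseteq P_s$ be the set of conditions that $h$ satisfies. For $X\subseteq P_s$, let $s[X]$ be the query obtained from $s$ by identifying variables as $X$ prescribes. Two properties follow from the definitions.

- **(P1)** Up to renaming, the queries $s[X]$ are exactly those in $\mathbf{CQ}[m]$. To obtain the shape of a query, give each occurrence of a variable its own name.
- **(P2)** The homomorphisms in $\mathrm{Hom}(s[X],e)$ correspond bijectively to the matches $h$ of $s$ with $h(x)=e$ and $X\subseteq Y_h$.

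The query $s[Y_{h_1}\cap\dots\cap Y_{h_t}]$ identifies two variables exactly when each of $h_1,\dots,h_t$ does. It is the least general generalization of these matches. Algorithm 1 tries all such queries.

> **Algorithm 1.** A spanning statistic for $\mathbf{CQ}[m]$.
>
> **Require:** A database $D$
>
> 1. Let $\Pi$ be the empty statistic.
> 2. For each shape $s$ and each tuple $(h_1,\dots,h_t)$ of its matches, where $t=t(n,|P_s|)$:
>    - let $q:=s[Y_{h_1}\cap\dots\cap Y_{h_t}]$;
>    - if $q^D$ is not in the span of the vectors of $\Pi$, append $q$ to $\Pi$.
> 3. Return $\Pi$.

**Proof of Theorem 5.1(1).** Fix a shape $s$. For each entity $e$, let $\mathcal{Y}_e$ consist of the sets $Y_h$ for the matches $h$ with $h(x)=e$, and let $\bar b_e$ be the unit vector of $e$. By (P2),

$$s[X]^D=\sum_{e\in\eta(D)}g_{\mathcal{Y}_e}(X)\,\bar b_e .$$

By Corollary 4.4 with $r=n$, the queries that the algorithm tries for $s$ span all vectors $s[X]^D$. By (P1), the output is $\mathbf{CQ}[m]$-spanning.

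For each shape there are at most $N^{(m+1)t}$ iterations, where $t=O(\log n\log a)$. Each takes polynomial time, using (P2) and Gaussian elimination. The remaining claims follow by linear programming, as explained in Section 3. □

### 5.2. The lower bound

We first describe a database on which $\mathbf{CQ}[m]$ can test set inclusion and nothing else. It borrows two devices from [1, Propositions 6.11 and 6.12]: information is stored in the equality pattern of a tuple, and a path uses up all atoms but one.

Suppose that we are given a finite set $U$ and, for each entity $e$, a list $\mathcal{T}_e$ of subsets of $U$, possibly with repetitions. The *list database* has a binary symbol $E$ and a symbol $R$ of arity $2|U|+2$. For each entity $e$ it contains:

- the fact $\eta(e)$ and a path $E(e^0,e^1),\dots,E(e^{m-2},e^{m-1})$, where $e^0=e$ and the other elements are fresh;
- for each entry $T$ of $\mathcal{T}_e$, a fact $R\big(e^{m-1},b,(b_u,b'_u)_{u\in U}\big)$. The elements $b,b_u,b'_u$ occur in no other fact. They are pairwise distinct, except that $b_u=b'_u$ for $u\notin T$.

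For $m=1$ the path has no edges. For $W\subseteq U$, define

$$q_W(x):=\eta(x)\wedge\bigwedge_{i=1}^{m-1}E(x_{i-1},x_i)\wedge R\big(x_{m-1},y,(y_u,y'_u)_{u\in U}\big),$$

where $x_0=x$, and $y_u$ and $y'_u$ are the same variable exactly when $u\notin W$.

**Lemma 5.3.** *The following hold in a list database.*

1. *The homomorphisms in $\mathrm{Hom}(q_W,e)$ correspond bijectively to the entries $T$ of $\mathcal{T}_e$ with $T\subseteq W$.*
2. *Let $q\in\mathbf{CQ}[m]$ be a query that is not a renaming of any $q_W$, and let $e,e'$ be entities. There is a bijection from $\mathrm{Hom}(q,e)$ to $\mathrm{Hom}(q,e')$ that changes the image of a variable only from one path element to another.*

**Proof.** For (1), the $R$-atom of $q_W$ maps to the fact of $T$ exactly when $U\setminus W\subseteq U\setminus T$. The choice of this fact determines the homomorphism.

For (2), we may assume that there is a homomorphism $h$ from $q$ to the database, since otherwise both sets are empty. We first show that the connected component of $x$ in $q$ has no $R$-atom.

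Suppose that it has one, and let $h(x)=c$. Take a shortest sequence of variables $x=x_0,\dots,x_l$ in which consecutive variables share an $E$-atom and $x_l$ occurs in an $R$-atom. All of them are mapped into the path of $c$. The only element of that path in an $R$-fact is $c^{m-1}$, so $l\geq m-1$. As $q$ has at most $m$ atoms besides $\eta(x)$, it follows that $l=m-1$, that $h(x_i)=c^i$ for all $i$, and that $q$ has no further atoms. The equality patterns of the $R$-facts now force three things:

- no $x_i$ with $i<m-1$ occurs in the $R$-atom;
- $x_{m-1}$ occurs there in the first position only;
- any other repeated variable occupies the two positions of one $u\in U$.

Thus $q$ is a renaming of some $q_W$, a contradiction.

The component of $x$ therefore has only $E$-atoms and $\eta$-atoms, and every homomorphism in $\mathrm{Hom}(q,e)$ maps it into the path of $e$. The bijection moves this component to the path of $e'$ and leaves the other components unchanged. □

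We reduce from the following problem.

> **Problem:** ConflictFreeChoice
> **Input:** Families $\mathcal{A}_1,\dots,\mathcal{A}_k$ and $\mathcal{B}$ of subsets of a finite set $U$, with $k\geq2$
> **Question:** Are there sets $T_j\in\mathcal{A}_j$, for $j\in[k]$, whose union contains no member of $\mathcal{B}$?

**Lemma 5.4.** *An instance $I$ of* ConflictFreeChoice *can be transformed in time $2^k|I|^{O(1)}$ into an equivalent instance of $\mathbf{CQ}[m]$-Sep with $2^k$ entities and arity $O(|U|+k)$.*

**Proof.** For each $j$, add a fresh marker to $U$ and to all members of $\mathcal{A}_j$. This does not change the answer. Build the list database with one entity $e_S$ for each $S\subseteq[k]$. The list of $e_S$ consists of $\mathcal{B}$ and all $\mathcal{A}_j$ with $j\in S$. Set $\lambda(e_S)=(-1)^{|S|}$.

For $W\subseteq U$, let $J(W)$ be the set of all $j$ such that $W$ contains a member of $\mathcal{A}_j$. By Lemma 5.3(1), if $W$ contains a member of $\mathcal{B}$, then $q_W^D$ is constantly $1$. Otherwise,

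$$q_W^D(e_S)=1\iff S\cap J(W)\neq\emptyset.$$

All other features are constant, by Lemma 5.3(2).

Assume first that $T_1,\dots,T_k$ is a solution. For $J\subseteq[k]$, let $W_J=\bigcup_{j\in J}T_j$. This set contains no member of $\mathcal{B}$, and the markers ensure that $J(W_J)=J$. Let $\xi_j$ be $1$ if $j\notin S$, and $0$ otherwise. Then $1-q^D_{W_J}(e_S)=\prod_{j\in J}\xi_j$. Expanding

$$\lambda(e_S)=\prod_{j=1}^{k}(2\xi_j-1)$$

shows that $\lambda$ itself is a score over the queries $q_{W_J}$. So these queries separate $(D,\lambda)$.

Assume now that there is no solution. Then $J(W)\neq[k]$ for every $W$ that contains no member of $\mathcal{B}$. Hence, for every feature $q$, there is a $j$ such that $q^D(e_S)$ does not depend on whether $j\in S$. It follows that

$$\sum_{S\subseteq[k]}\lambda(e_S)\,q^D(e_S)=0.\tag{1}$$

Constants also satisfy (1), so $\sum_S\lambda(e_S)\,\theta(e_S)=0$ for every score $\theta$. If $\theta$ agreed with the labels, all summands would be nonnegative and those of the negative examples would be positive. Thus $(D,\lambda)$ is not separable. □

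**Proof of Theorem 5.1(2).** Take a 3-CNF formula with $\nu\geq2$ variables and no repeated clauses. Let $k=\lceil\sqrt{\nu}\,\rceil$, and split the variables into $k$ blocks of size at most $k$. Let $U$ be the set of literals. Let $\mathcal{A}_j$ consist of all assignments to block $j$, written as sets of literals. For each clause, put into $\mathcal{B}$ the set of negations of its literals.

The solutions of this instance are the satisfying assignments. Lemma 5.4 yields a training database of size $N=2^{\Theta(\sqrt\nu)}$ and arity $O(\nu)=O(\log^2N)$. An algorithm with running time $N^{o(\log N)}$ would decide satisfiability in time $2^{o(\nu)}$.

For the second claim, take a graph whose vertices are partitioned into $k$ color classes. Deciding whether it has a clique with one vertex of each color is W[1]-hard with parameter $k$ [2]. Let $U$ be the vertex set, let $\mathcal{A}_j$ consist of the singletons of color $j$, and let $\mathcal{B}$ consist of the pairs of distinct nonadjacent vertices. By Lemma 5.4, a polynomial-time algorithm for $\mathbf{CQ}[m]$-Sep would solve this problem in time $2^{O(k)}$ times a polynomial. □

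The problem $\mathbf{CQ}[m]$-Sep is in NP, since a separating statistic needs at most $n$ features. Section 4 of [1] remarks that it inherits membership in coNP from the unrestricted problem. Example 3.1 shows that the argument does not carry over. The conclusion is also unlikely: by the reduction above, it would give a nondeterministic $2^{O(\sqrt\nu)}$-time algorithm for unsatisfiability of 3-CNF formulas.

## 6. Features with selections and aggregates

We extend the model in two ways.

*Selections* The input may declare some symbols of arity at most two, other than $\eta$, to be *filters*. A *filtered query* is obtained from a query in $\mathbf{CQ}[m]$ over the remaining symbols by adding any number of filter atoms on its variables. Filters express selections such as $y=\text{'Chile'}$, $y\geq100$, $y\neq y'$ and $y<y'$. Only polynomially many selections of these kinds differ on a given database, so all of them can be added to the input.

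*Aggregates* The input also assigns a rational value $\omega(b)$ to each $b\in\mathsf{dom}(D)$. An *aggregate feature* is a triple $(\alpha,q,y)$, where $q$ is a filtered query, $y$ is a variable of $q$, and $\alpha$ is one of

$$\mathrm{COUNT},\ \ \mathrm{SUM},\ \ \mathrm{EXISTS},\ \ \mathrm{MIN},\ \ \mathrm{MAX},\ \ \mathrm{COUNTD},\ \ \mathrm{AVG}.$$

Its value on an entity $e$ is $\alpha$ applied to the multiset of the numbers $\omega(h(y))$, for $h\in\mathrm{Hom}(q,e)$. Here EXISTS returns $1$ on nonempty multisets, and COUNTD counts distinct values. All aggregates return $0$ on the empty multiset. For a set $\Gamma$ of aggregates, $\mathbf{AGG}[m,\Gamma]$ is the class of aggregate features with $\alpha\in\Gamma$.

**Theorem 6.1.** *Fix $m\geq1$ and a nonempty set $\Gamma$ of the above aggregates, and let $\mathcal{L}=\mathbf{AGG}[m,\Gamma]$.*

1. *If $\Gamma\subseteq\{\mathrm{COUNT},\mathrm{SUM}\}$, then an $\mathcal{L}$-spanning statistic can be computed, and $\mathcal{L}$-Sep solved, in polynomial time.*
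2. *If $\Gamma\not\subseteq\{\mathrm{COUNT},\mathrm{SUM}\}$ and $\mathrm{AVG}\notin\Gamma$, then both tasks can be performed in time $N^{O(\log^2N)}$. Under ETH, neither can be performed in time $N^{o(\log N)}$.*
3. *If $\mathrm{AVG}\in\Gamma$, then $\mathcal{L}$-Sep is* NP*-complete.*

*The lower bounds hold without filters.*

### 6.1. Upper bounds

We form shapes from the symbols that are not filters. We add to $P_s$ all filter atoms over the variables of $s$, and let $s[X]$ include the filter atoms in $X$. Then $|P_s|=N^{O(1)}$, the queries $s[X]$ are exactly the filtered queries, and (P2) still holds.

There are polynomially many choices of an aggregate $\alpha\in\Gamma$, a shape $s$ and a variable $y$ of $s$. It suffices to find generators for each choice and extract a basis from their union. So fix a choice, let $H$ be the set of matches of $s$, and let $\Phi(X)$ be the vector of the feature $(\alpha,s[X],y)$. We may assume that $H\neq\emptyset$, since otherwise $\Phi$ is zero.

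**Proof of Theorem 6.1(1).** We use the standard basis construction for weighted automata [16]. Let $\bar u_X\in\{0,1\}^H$ indicate the matches $h$ with $X\subseteq Y_h$. For COUNT and SUM, the vector $\Phi(X)$ is the image of $\bar u_X$ under a linear map that does not depend on $X$. Moreover, $\bar u_{X\cup\{v\}}=\Delta_v\bar u_X$ for a diagonal matrix $\Delta_v$ that depends only on the condition $v$.

Start with the collection $\mathcal{X}=\{\emptyset\}$. While there are $X\in\mathcal{X}$ and $v\in P_s$ such that $\bar u_{X\cup\{v\}}$ is outside the span of $\{\bar u_{X'}\mid X'\in\mathcal{X}\}$, add $X\cup\{v\}$ to $\mathcal{X}$. There are at most $|H|$ rounds. The final span contains $\bar u_\emptyset$ and is invariant under every $\Delta_v$, so it contains every $\bar u_X$. Hence the vectors $\Phi(X)$ with $X\in\mathcal{X}$ generate all the others. □

**Proof of the upper bound in Theorem 6.1(2).** For $G\subseteq H$, write $g_G$ for the function $g_{\mathcal{Y}}$ with $\mathcal{Y}=\{Y_h\mid h\in G\}$. Fix an entity $e$, let $h_1,\dots,h_l$ be the matches that send $x$ to $e$, and put $\omega_j=\omega(h_j(y))$. By (P2), the entry of $\Phi$ at $e$ is as follows.

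- For EXISTS, it is $g_{\{h_1,\dots,h_l\}}$.
- For COUNT and SUM, it is $\sum_jg_{\{h_j\}}$ and $\sum_j\omega_j\,g_{\{h_j\}}$, respectively.
- For COUNTD, it is $\sum_cg_{\{h_j\,\mid\,\omega_j=c\}}$, where $c$ ranges over the distinct values $\omega_j$.
- For MIN, order the matches by increasing value. The entry is $\sum_j\omega_j\,(g_{\{h_1,\dots,h_j\}}-g_{\{h_1,\dots,h_{j-1}\}})$, because the difference indicates that $h_j$ is the first match satisfying $X$. For MAX, use the decreasing order.

Each expression uses at most $l$ distinct nonempty families. So $\Phi$ has the form required by Corollary 4.4, with $r\leq|H|\leq N^{m+1}$. It is therefore enough to try the intersections of $O(\log^2N)$ sets $Y_h$, and there are $N^{O(\log^2N)}$ of these. □

### 6.2. Lower bounds

**Proof of the lower bound in Theorem 6.1(2).** Use the database of Lemma 5.4 with $\omega$ constantly $1$. Then MIN, MAX and COUNTD coincide with EXISTS, and SUM coincides with COUNT. As $\Gamma$ contains one of the first four, instances with a solution remain separable.

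For instances without a solution, it remains to check Equation (1) for COUNT features. By Lemma 5.3, such a feature has the form $e_S\mapsto\beta_0+\sum_{j\in S}\beta_j$. Its alternating sum is zero because $k\geq2$. So the reduction remains correct, and the proof of Theorem 5.1(2) applies. □

Averages behave differently because the functions $j\mapsto1/(j+c)$ are linearly independent for distinct $c$. Separability can therefore reveal how many different numbers of rows a query can select.

**Proof of Theorem 6.1(3).** For membership in NP, guess at most $n$ features, evaluate them using (P2), and solve the linear program. Each feature has a description $(\alpha,s,X,y)$ of polynomial size.

For hardness, we reduce from IndependentSet. Let $G$ be a graph with vertex set $V$ and $\mu$ edges, and let $k\geq1$ be the required size. Put $L=|V|+(k+1)\mu$. Let $U$ consist of $V$ and fresh elements $u_0,u_1,\dots,u_L$. Let $\mathcal{T}$ be the list with

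- one copy of $\{v\}$ for each vertex $v$;
- $k+1$ copies of each edge;
- $k+1$ copies of $\{u_0\}$;
- one copy of $\{u_0,u_i\}$ for each $i\in[L]$.

Its length is $M=2L+k+1$. For $W\subseteq U$, let $c(W)$ be the number of entries of $\mathcal{T}$ contained in $W$. Let $C\subseteq\{0,\dots,M\}$ be the set of all values $c(W)$.

**Claim 1.** *We have $|C|=M+1$ if and only if $G$ has an independent set of size $k$.*

**Proof.** The sets $W$ with $u_0\in W$ and $W\cap V=\emptyset$ give all values from $k+1$ to $k+1+L$. Those with $u_0\in W$ and $V\subseteq W$ give all values from $k+1+L$ to $M$. If $u_0\in W$ or $W$ contains an edge, then $c(W)>k$. In all other cases, $W\cap V$ is independent and $c(W)=|W\cap V|$. So the values $0,\dots,k$ all occur exactly when $G$ has an independent set of size $k$. □

Let $\delta=1$ if $\mathrm{COUNT}\in\Gamma$, and $\delta=0$ otherwise. Build the list database with entities $e_1,\dots,e_n$, where $n=M+2+\delta$. The list of $e_j$ is $\mathcal{T}$ followed by $j+1$ copies of $\emptyset$. Let $\omega$ be $1$ on the element $b$ in the fact of the last entry of each list, and $0$ on all other elements. Set $\lambda(e_j)=(-1)^j$. This takes polynomial time.

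**Claim 2.** *The scores over $\mathcal{L}$ are exactly the functions*

$$e_j\mapsto\frac{Q(j)}{\prod_{c\in C}(j+1+c)},$$

*where $Q$ is a real polynomial of degree at most $|C|+\delta$.*

**Proof.** All path elements have value $0$. So, by Lemma 5.3(2), a feature is constant unless its query is some $q_W$. The query $q_W$ has $j+1+c(W)$ homomorphisms for $e_j$. If we aggregate the variable in the second position of its $R$-atom, the multiset consists of one $1$ and $j+c(W)\geq1$ zeros. For any other variable it consists of zeros only.

Hence the only nonconstant features are the averages $1/(j+1+c)$ and, when $\delta=1$, the counts $j+1+c$, for $c\in C$. The scores are thus the sums of a polynomial in $j$ of degree at most $\delta$ and a linear combination of these fractions. The claim follows by partial fraction decomposition. □

If a score agrees with the labels, then after adding a small positive constant it still does, and it is nonzero on every entity. The denominator in Claim 2 is positive. So $(D,\lambda)$ is separable exactly when some polynomial of degree at most $|C|+\delta$ has sign $(-1)^j$ at every $j\in[n]$. Such a polynomial has at least $n-1$ roots, and one of degree $n-1$ exists. Separability is therefore equivalent to

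$$|C|+\delta\geq n-1=M+1+\delta.$$

By Claim 1, this holds exactly when $G$ has an independent set of size $k$. □

## 7. Final remarks

With a bounded number of joins, the span of exponentially many features is generated by the least general generalizations of polylogarithmically many matches. This gives quasi-polynomial separability and feature generation, and ETH rules out polynomial time. The result survives arbitrary selections and all the aggregates considered here except AVG. Since separability with any fixed number of features from $\mathbf{CQ}[m]$ is NP-complete [1], dropping the bound on the dimension makes the problem strictly easier under ETH.

*Future work* We have not determined the exact exponent. If the factor $\ln p$ in Theorem 4.1 could be replaced by a constant, Algorithm 1 would run in time $N^{O(\log n)}$ and match the lower bound. A second question concerns aggregates outside SQL, such as the parity of a count, which we have not been able to place in the trichotomy.

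## References

[1] P. Barceló, A. Baumgartner, V. Dalmau, B. Kimelfeld, Regularizing conjunctive features for classification, J. Comput. Syst. Sci. 119 (2021) 97–124.

[2] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, 2015.

[3] M.L. Fredman, L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, J. Algorithms 21 (1996) 618–628.

[4] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, M. Tancer, Simplifying inclusion–exclusion formulas, Comb. Probab. Comput. 24 (2015) 438–456.

[5] J. Håstad, Almost optimal lower bounds for small depth circuits, in: STOC, 1986, pp. 6–20.

[6] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62 (2001) 367–375.

[7] L. Khachiyan, A polynomial algorithm in linear programming, Sov. Math. Dokl. 20 (1979) 191–194.

[8] R. Khardon, D. Roth, R.A. Servedio, Efficiency versus convergence of Boolean kernels for on-line learning algorithms, J. Artif. Intell. Res. 24 (2005) 341–356.

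[9] B. Kimelfeld, C. Ré, A relational framework for classifier engineering, in: PODS, 2017, pp. 5–20.

[10] A.J. Knobbe, M. de Haas, A. Siebes, Propositionalisation and aggregates, in: PKDD, 2001, pp. 277–288.

[11] A. Knop, S. Lovett, S. McGuire, W. Yuan, Log-rank and lifting for AND-functions, in: STOC, 2021, arXiv:2010.08994.

[12] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975) 383–390.

[13] C.H. Papadimitriou, M. Yannakakis, On limited nondeterminism and the complexity of the V-C dimension, J. Comput. Syst. Sci. 53 (1996) 161–170.

[14] G.D. Plotkin, A note on inductive generalization, Mach. Intell. 5 (1970) 153–163.

[15] M. Schönherr, B. ten Cate, M. Funk, B. Kimelfeld, C. Lutz, A. Soeteman, Expressive power of deep homomorphism networks over relational databases, arXiv:2605.22852, 2026.

[16] W.-G. Tzeng, A polynomial-time algorithm for the equivalence of probabilistic automata, SIAM J. Comput. 21 (1992) 216–227.

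[17] L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979) 410–421.

[18] Fitting conjunctive queries under bag semantics, arXiv:2612.30514, 2026.
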